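# Crash-tolerant consensus over partially synchronous send-to-all channels: one message type is too few, 250 are enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under partial synchrony, a single message, "alive", is enough to detect crashes. We ask how many different messages are needed to reach consensus. We use the communication model in which Tran, Konnov and Widder verified the Chandra and Toueg failure detector: every message is sent to all, buffers are unordered, equal messages delivered together are merged, and the time bounds are unknown. Processes have known indexes and unbounded memory, and at most $t$ of $N$ crash. First, we show that one message suffices for binary consensus if and only if $t=0$. Second, we show that exactly two messages are needed when $1\le t\le N/88$. Third, we show that a fixed set of 250 messages suffices for every $N$ and every $t<N/2$. Hence, one-byte messages give optimal resilience, although they have no room for an address or a round number. The results concern solvability, and the algorithms are not efficient.

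**Keywords.** Partial synchrony, consensus, heartbeats, message alphabets.

## 1. Introduction

Fault-tolerant agreement is commonly built in two layers. A failure detector exchanges heartbeats and uses timeouts to guess who has crashed [CT96]. A consensus algorithm then exchanges richer messages, which carry values and round numbers.

Tran, Konnov and Widder [TKW23] verified the lower layer for all system sizes and all time bounds. Their encoding of a message buffer records only the ages of the messages in it. This is possible because the detector has one message, sends it to everybody, and cannot tell one copy from several copies that arrive together.

We ask whether the upper layer can live with the same restrictions. Can heartbeats alone solve consensus? If they cannot, does some message set that is independent of the system size suffice? We have found neither question in the literature.

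**Contributions.** We keep the communication and timing model of [TKW23], but allow arbitrary deterministic programs that know the process indexes. For $N\ge2$ and $t<N/2$, let $\mu(N,t)$ be the least number of different messages with which binary consensus tolerates $t$ crashes. For $t\ge N/2$, consensus is impossible with any messages [DLS88].

1. We prove that $\mu(N,t)\ge2$ for $t\ge1$. This holds even if only one designated process may crash, and only before its first step.
2. We show that heartbeats can carry arbitrary data without error inside a crash-free group. Hence, $\mu(N,0)=1$.
3. We prove that $\mu(N,t)=2$ if $t=1$ or $1\le t\le N/88$.
4. We prove that $\mu(N,t)\le250$ for all $t<N/2$.

**Structure.** Section 2 explains the difficulties, Section 3 fixes the model, and Section 4 states the results. Sections 5–7 contain the proofs. Section 8 reviews related work.

## 2. Challenges in Consensus with Few Messages

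An algorithm with a fixed message set meets four obstacles.

1. A message cannot name its addressee, since there are more processes than messages.
2. A slow process accumulates old copies in its buffers. From a large enough stock, the environment can feed it any sequence of messages.
3. Copies may merge, so a receiver knows only a lower bound on how many were sent.
4. A sender can reserve one message for each of a few neighbors, but all these neighbors may crash. When $N=2t+1$, a process isolated in this way may be needed for every remaining majority.

## 3. Model of Computation

### 3.1. Processes and Buffers

There are $N$ processes with indexes $1..N$, and a finite message set $\mathtt{Msg}$, whose elements we call *letters*. Each process runs a deterministic program with unbounded memory, and knows $N$, $t$ and its own index. Unlike in the process template of [TKW23], control flow may depend on the input and on received letters.

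Time advances in rounds, which processes cannot observe. In a round, a process takes at most one step of the following kinds.

- A *send* step puts a copy of one letter into the buffers from the sender to all $N$ processes.
- A *receive* step removes some copies from each incoming buffer. For each sender, it returns the *set* of letters removed.
- A *local* step changes only the local state.

A process may crash, after which it takes no steps. A process that never crashes is *correct*.

### 3.2. Time Constraints and Consensus

An infinite execution is *admissible* if at most $t$ processes crash and, for some $\Delta,\Phi$ unknown to the processes, the following hold.

- **(TC1)** A receive step removes every incoming copy that is at least $\Delta$ rounds old.
- **(TC2)** Each correct process steps in every interval $[\tau,\tau+\Phi]$.

In *consensus*, each process has an input bit and may decide a bit, irrevocably. In every admissible execution, all correct processes must decide the same bit, and this bit must be the input of some process. Processes may keep running after deciding.

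### 3.3. Ticks and Pacing

Our algorithms run in *ticks*. A tick consists of a receive step followed by one step per letter, in which that letter may be sent. Every admissible execution has an integer $D$ such that each tick of a correct process lasts between 1 and $D$ rounds, and each copy reaches a correct process within $D$ rounds. Constants in $O(\cdot)$ may depend on $D$.

Our algorithms are also *paced*: a process waits at least $n$ ticks between copies $n-1$ and $n$ of a letter. For $n>D$, copy $n$ is thus sent after copy $n-1$ has reached every correct process.

Say that $p$ has *heard* a letter $h$ times from $q$ if $h$ of its receive steps have returned that letter from $q$. Pacing gives the following property.

> **(P)** A process never hears a letter from $q$ more often than $q$ has sent it. Within $D$ rounds after $q$ sends copy $n$, every correct process has heard it at least $n-D$ times from $q$.

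## 4. Results on the Size of the Message Set

**Theorem 4.1.** *Let $N\ge3$. No algorithm with one letter solves consensus with $t\ge1$. This holds even if the only possible fault is that process $N$ crashes before its first step.*

**Theorem 4.2.** *Let $N\ge2$ and $t<N/2$. Consensus is solvable*

1. *with one letter if $t=0$;*
2. *with two letters if $t=1$ or $N\ge88t$;*
3. *with $N-1$ letters in all cases.*

**Theorem 4.3.** *For all $N\ge2$ and $t<N/2$, consensus is solvable with 250 letters.*

The proofs rest on the following statements.

- Lemma 5.3 says that a one-letter algorithm can be driven to fill all the buffers of a sleeping process.
- Lemma 6.1 says that one letter per member gives a group reliable channels and a failure detector.
- Lemma 7.2 says that quorums slightly smaller than a majority run at most two replicated state machines in each phase of the algorithm.
- Proposition 7.5 says that these machines can agree by querying all processes, including the isolated ones, even if two machines use the same letters.

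## 5. Detailed Proof of the Impossibility with One Message

Assume an algorithm that contradicts Theorem 4.1, and let $S=1..N-1$. The idea is to run two copies of a process, one for each input, and to expose only the smaller number of heartbeats.

### 5.1. Bundles

A *history* $H$ of process $p$ is an input and a finite sequence of steps of the program of $p$, with the outcomes of the receive steps. Let $\mathit{sent}(H)$ count its sends, and let $\mathit{got}_q(H)$ count its receive steps that hear $q$. We require $\mathit{got}_p\le\mathit{sent}$ on every prefix.

A *bundle* gives each $p\in S$ either one history or two histories with different inputs. The *supply* $s_p$ is the minimum of $\mathit{sent}$ over the histories of $p$. A bundle must be obtainable from empty histories by appending one step at a time, so that at every stage every history $H$ of every $p$ satisfies
$$\mathit{got}_N(H)=0\qquad\text{and}\qquad \mathit{got}_q(H)\le s_q\quad\text{for all }q\in S\setminus\{p\}.$$

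An *extension* appends further steps under the same rule. Deleting one of the two histories of a process leaves a bundle, because supplies can only grow. A *selection* keeps exactly one history per process.

Every selection arises from a finite execution in which $N$ takes no step: schedule one step per round, and deliver copies one at a time. Moreover, every finite execution is a prefix of an admissible one. Indeed, take $\Delta,\Phi$ larger than its length and continue synchronously. If $N$ has not stepped, we may choose its input, and we may declare it correct or initially crashed. This yields two facts.

- **(E1)** The decisions in a selection are equal. If all its inputs are $b$, they equal $b$.
- **(E2)** Every selection has an extension in which all of $S$ has decided.

### 5.2. Filling the Buffers

**Lemma 5.1.** *Let $B$ be a bundle. Either for every $M$ it has an extension with all supplies at least $M$, or it has an extension $C$ and a partition $S=U\cup F$ with $F\neq\emptyset$ such that:*

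1. *For every $M$, some extension of $C$ by steps of $U$ alone has $s_p\ge M$ for all $p\in U$.*
2. *Every $q\in F$ has a* quiet *history. This is a history with $\mathit{sent}=s_q(C)$ that sends nothing more in any continuation satisfying $\mathit{got}_N=0$ and $\mathit{got}_r\le s_r(C)$ for all $r\in F\setminus\{q\}$.*

*Proof.* Among the finite or infinite sequences of steps that extend $B$, choose one for which the set $U$ of processes with unbounded supply is maximal under inclusion. If $U=S$, the first alternative holds.

Otherwise, the supplies of $F=S\setminus U$ are constant after some finite prefix, which yields a bundle $C_0$. Let $\rho$ be the sequence of the remaining steps of $U$. It can be appended to $C_0$ without the remaining steps of $F$. It also stays applicable if other steps of $F$ are interleaved. So (1) holds for every $C$ obtained from $C_0$ by a prefix of $\rho$ and steps of $F$.

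Suppose that (2) fails for $q$ in such a $C$. Then each history of $q$ with $\mathit{sent}=s_q(C)$ has a continuation that obeys the stated bounds and sends. Append enough of $\rho$ to supply these continuations, and at least one step if any remains. Then append the continuations. This increases $s_q$.

If we could repeat this forever, the supplies of $U$ and of some member of $F$ would be unbounded, against the choice of $U$. ∎

**Lemma 5.2.** *In the second alternative of Lemma 5.1, take a selection of $C$ that uses a quiet history for each member of $F$. No member of $F$ sends in any extension of this selection. Moreover, for every $q\in F$, some extension of $C$ contains a decided history of $q$.*

*Proof.* The first send by a member of $F$ would contradict (2). By (E2), the quiet history of $q$ therefore has a deciding continuation with $\mathit{got}_r\le s_r(C)$ for all $r\in F\setminus\{q\}$. By (1), we can raise the supplies of $U$ in $C$ until this continuation can be appended. ∎

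**Lemma 5.3.** *For every $M$, some bundle has all supplies at least $M$.*

*Proof.* Suppose not. Then the second alternative of Lemma 5.1 holds for every bundle.

Start with two empty histories per process. By Lemma 5.2, there is an extension in which some history of some process $q$ has decided. Let $b$ be its input. By (E1), applied to the selection with all inputs $b$, it has decided $b$.

Delete the history with input $b$ from every process other than $q$, and call the result $B'$. No process $r\ne q$ decides in any extension of $B'$. Indeed, by (E1), one of the two selections forces its decision to be $b$, and the other forces it to be $1-b$.

Apply Lemma 5.1 to $B'$, obtaining $C$ and $F$. By Lemma 5.2, we must have $F=\{q\}$. Extend the selection with the quiet history of $q$ until everybody decides. Process $q$ sends nothing in this extension, and every other process has only one history in $C$. Hence, the new steps of $S\setminus\{q\}$ also extend $C$. Since $|S|\ge2$, some $r\ne q$ decides in an extension of $B'$, a contradiction. ∎

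*Proof of Theorem 4.1.* For $b\in\{0,1\}$, let $H^b$ be a history of process $N$ that decides $b$, taken from a crash-free execution with all inputs $b$. Let $M$ bound all the numbers $\mathit{got}_q(H^b)$.

By Lemma 5.3 and (E2), there is a finite execution without steps of $N$ in which each member of $S$ sends at least $M$ copies and decides a common value $v$. Now let $N$ perform $H^{1-v}$. Its buffers hold enough copies for this. Continue synchronously. The result is an admissible crash-free execution with two different decisions. ∎

The same proof applies if a receive step returns the number of delivered copies. It suffices to let $\mathit{got}_q$ count copies.

## 6. Encoding Channels with Heartbeats

### 6.1. Channels Inside a Group

A *group* is a set of at least two processes, each of which dedicates one letter to it. The members run a sliding window, and a sender conveys information through the width of its window.

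**Lemma 6.1.** *A group can implement the following service for binary words.*

1. *Member $r$ delivers a word from member $s$ only if $s$ submitted it for $r$.*
2. *If all members are correct, every submitted word is delivered.*
3. *Eventually, each correct member permanently suspects the group if some member crashes, and permanently trusts it otherwise.*

*Proof.* Let $n_p$ be the number of copies sent by $p$, and let $h_p(q)$ be the number of times $p$ has heard $q$. Split the positive integers into consecutive intervals $I_2,I_3,\dots$ with $|I_j|=j^3$. Thus $n=\Theta(j^4)$ for $n\in I_j$. Label the intervals by triples $(s,r,x)$ of a sender, a different receiver and a word, so that every triple occurs infinitely often.

For $n\in I_j$, define
$$\mathit{win}_{p,r}(n)=\begin{cases}(j-1)^2&\text{if $I_j$ has a label $(p,r,x)$ and $p$ has not yet submitted $x$ for $r$,}\\ j^2&\text{otherwise.}\end{cases}$$
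This number is nondecreasing both in $n$ and in time. The members follow three rules.

- Before sending copy $n\in I_j$, process $p$ pauses. The pause lasts $n^3$ ticks if $p$ is the receiver of $I_j$, and $n$ ticks otherwise. Then $p$ sends as soon as $n-h_p(r)\le\mathit{win}_{p,r}(n)$ for all other members $r$.
- Process $r$ delivers $x$ from $s$ when $h_r(s)$ lies in an interval $I_j$ labeled $(s,r,x)$ and $h_r(s)-n_r>(j-1)^2$.
- Process $p$ suspects the group while more than $(n_p+1)^4$ ticks have passed since its last copy.

*Property 1.* Let $n=h_r(s)$ at the time of delivery. When $s$ sent copy $n$, its value $h_s(r)$ was at most the present $n_r$. So its window exceeded $(j-1)^2$, and it had submitted $x$.

*Absence of deadlock.* Let all members be correct. Each can send its first copy. Suppose that some members send finitely often, and let $p$ be one whose last send is earliest. Then the condition for some $r$ blocks $p$ forever. Any increase of $h_p(r)$ after the last send of $p$ would satisfy that condition, because windows do not shrink. So all copies from $r$ reached $p$ before that send. Thus $r$ stopped earlier than $p$, a contradiction.

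*Property 2.* Take a large $j$ labeled $(s,r,x)$, reached after $x$ was submitted. Let $n$ be a middle element of $I_j$. When $r$ sends copy $n$, every member has sent at least $n-j^2$ copies, and $r$ begins a pause of more than $n^3$ rounds.

Let $u$ be the least number of copies sent by a member other than $r$. Suppose that $u<n+j^2-D$. By (P), within $D$ rounds every member has heard every member at least $\min(u,n)-D$ times. All windows in $I_j$ equal $j^2$, so they permit copy $u+1$. Hence, $u$ increases within $O(n)$ rounds.

After $O(j^2n)=o(n^3)$ rounds, we therefore have
$$h_r(s)\ge n+j^2-2D>n+(j-1)^2,$$
while still $n_r=n$. The window of $s$ gives $h_r(s)\le n+j^2$, so $h_r(s)\in I_j$. Thus $r$ delivers $x$.

*Property 3.* If $r$ crashes, then $h_p(r)$ is bounded. Windows are $O(\sqrt n)$, so $p$ stops sending and suspects forever.

If all members are correct and $p$ sends a copy $n\in I_j$, then all have sent at least $n-j^2$ copies. For large $j$, by (P), the least count increases every $O(n^3)$ rounds. So $p$ sends again within $O(j^2n^3)=o(n^4)$ rounds. ∎

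### 6.2. Networks of Groups

Fix a family of groups. A group is *live* if all its members are correct. Two correct processes are adjacent if they share a live group. The *components* are the connected components of the resulting graph on the correct processes.

**Lemma 6.2.** *If each process belongs to at most $\kappa$ groups, then $\kappa$ letters implement links for arbitrary words with the following properties. Only words that were sent are received. Words sent inside a component are received. Every correct process has an estimate of its component that is eventually exact.*

*Proof.* Tag each word with its origin, its destination and a sequence number, and flood it by Lemma 6.1. Each process also floods a numbered list of the groups it trusts, initially and after every change. The estimate of $p$ is the set of processes reachable from $p$ according to the latest lists it holds. Eventually, $p$ holds the final lists of all members of its component, and these lists are exact. ∎

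We use the following guarantee of Paxos [Lam98], for a fixed set of acceptors and links that do not forge messages. All decisions are equal, and each is the input of a proposer. A correct proposer decides if eventually it alone starts ballots, it retries with higher numbers when refused, and a majority of the acceptors are correct and reliably linked to it.

Let a process propose while it is the least member of its estimate and that estimate contains a majority of the acceptors. We obtain the following.

**Corollary 6.3.** *If a component contains a majority of the acceptors, then all its members can learn the Paxos decision.*

The next lemma is a standard expansion argument.

**Lemma 6.4.** *For every $n$ and $d\in\{10,48\}$, there is a multigraph with $n$ vertices, $dn$ edges and degrees at most $2d$ such that:*

1. *For $d=10$, every set of at least $3n/4$ vertices induces a component of more than $n/2$ vertices.*
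2. *For $d=48$, every set of more than $n/2$ vertices induces exactly one component of more than $5n/11$ vertices.*

*Proof.* Take $d$ independent uniform permutations $\pi_i$ and the edges $\{v,\pi_i(v)\}$. Disjoint sets $Y,Z$ have no edge between them with probability at most $(1-|Z|/n)^{d|Y|}$. There are $3^n$ pairs $(Y,Z)$. So some outcome has an edge between every pair for which this bound is below $3^{-n}$.

Suppose that a set $V$ induces only components of size at most $c$. Then it splits into parts $Y,Z$ with no edge between them and
$$|Z|\ge|Y|\ge\min(|V|/3,\ |V|-c).$$
To see this, separate a component of size at least $|V|/3$ if there is one. Otherwise, collect components until their total size reaches $|V|/3$.

In case 1, this gives $|Y|\ge n/4$ and $|Z|\ge3n/8$. That is impossible, since $(5/8)^{10/4}<1/3$.

In case 2, it gives either $|Y|\ge n/22$ and $|Z|\ge2n/5$, or $|Y|\ge n/10$ and $|Z|\ge n/4$. Both are impossible, since $(3/5)^{48/22}<1/3$ and $(3/4)^{48/10}<1/3$. The last inequality also excludes two large components. ∎

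*Proof of Theorem 4.2.* For $t=0$, use one group containing everybody. For $t=1$, use the edges of a cycle through all processes as groups. For part 3, use all pairs. In each case, the correct processes form one component. Corollary 6.3 applies with all processes as acceptors.

Now let $N\ge88t$ and $t\ge1$. Take the multigraph of Lemma 6.4(1) on the vertices $1..n$, where $n=8t$. Assign distinct processes to its $8t$ vertices and $80t$ edges. The remaining processes only listen. The group of a vertex consists of its own process and the processes of its incident edges. The vertex processes are the acceptors.

A crash affects at most two groups, so at least $3n/4$ groups are live. Hence, some component contains more than $n/2$ acceptors, and these learn the decision. Both parities of vertex numbers occur among them.

Each acceptor still has an unused second letter. The acceptor of vertex $v$ sends it upon learning that the decision is $v\bmod2$. Any process that hears this letter from this acceptor decides $v\bmod2$. ∎

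In part 3, each letter of a sender is read by only one process. So a single letter tolerates every $t<N/2$ if heartbeats can be addressed. The impossibility in Theorem 4.1 thus depends on sending to all.

## 7. Optimal Resilience with 250 Messages

By Theorem 4.2(3), we may assume that $N>250$. Put
$$w=\lfloor5N/11\rfloor+1,\qquad\sigma=N-2w,\qquad\text{so that}\qquad0\le5\sigma<w.$$
A *quorum* is a set of $w$ processes. Two quorums may be disjoint, but three cannot be pairwise disjoint.

Apply Lemma 6.4(2) with the processes as vertices, and use the non-loop edges as groups. Exactly one component $G$ then has at least $w$ members. The letters are allocated as follows.

| Purpose | Letters |
|---|---|
| Links of Lemma 6.2 | 96 |
| Four *banks*, each with two *register letters* $R_0,R_1$ and twelve *channels* of three letters | 152 |
| Announcing decision 0 or 1 | 2 |

The component $G$ may be a minority, so it must consult processes outside it. It does so through the channels. Another quorum may be using the same channel and corrupting the answers. We arrange that this can happen only when both quorums hold the same value.

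### 7.1. Probes

A process *raises* a letter to *level* $\ell$ by sending paced copies until it has sent at least $\ell^2$ in total. If $p$ has heard the letter $h$ times from $q$, then $p$ *observes* $q$ at level $\lceil\sqrt h\rceil$.

By (P), an observed level never exceeds the highest level to which $q$ has begun raising the letter. If $\ell>D$ and both processes are correct, then $p$ observes at least $\ell$ within $O(\ell^4)$ rounds after $q$ begins raising to $\ell$. The level that $p$ *sees* on a letter is the maximum over all senders.

A channel consists of a *query letter* and two *echo letters*. Let $\beta_1=1$ and $\beta_{\ell+1}=\beta_\ell+(\ell+1)^2$. Every process $q$ follows this rule forever.

> Suppose that the level seen on a query letter increases to $\ell$, and no query or register letter of that bank is seen above $\ell$. Then $q$ *answers* $\ell$ with the levels $(r_0,r_1)$ that it sees on $R_0,R_1$. It sets $i=(\ell+1)r_0+r_1$, and raises the two echo letters of the channel to $\beta_\ell+i$ and $\beta_{\ell+1}-1-i$.

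To *probe* a channel at level $\ell$, a process raises the query letter to $\ell$ and waits $2^\ell$ ticks. For each $q$, it then looks for an $i\in[0,(\ell+1)^2)$ such that it observes the echo letters of $q$ at least at $\beta_\ell+i$ and $\beta_{\ell+1}-1-i$. The pair encoded by the least such $i$, if any, is the *report* of $q$.

A probe is *clean* if nobody has begun raising its query letter above $\ell$ by the time the reports are read.

**Lemma 7.1.** *In a clean probe at level $\ell$, a report of $q$ is the answer that $q$ gave to $\ell$ on that channel. If the prober is correct, $\ell$ is large enough in terms of $D$, and no query or register letter of the bank is raised above $\ell$ before the reports are read, then every correct process has a report.*

*Proof.* In a clean probe, $q$ has answered no higher level. Answers to lower levels keep both echoes below $\beta_\ell$. So a report $i$ implies that $q$ answered $\ell$, with some code $i'$. The first echo gives $i'\ge i$, and the second gives $i'\le i$.

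Under the further assumptions, each correct process answers $\ell$. Its echo levels lie between $\beta_\ell$ and $O(\ell^3)$, so they are observed within $O(\ell^{12})<2^\ell$ rounds. ∎

### 7.2. Generations and Machines

The messages in this subsection are words sent over the links of Lemma 6.2.

**Generations.** Each process has a generation number, initially 1, and a *ticket* for that generation. On entering generation $g$, it writes its *statement* for $g$. The statement contains its index, its ticket, and all logs it has confirmed so far (logs are defined below). Tickets for generations 0 and 1 are empty. For $g\ge1$, a ticket for $g+1$ consists of statements for $g$ by $N-w+1$ different processes.

Every message carries the generation of its sender, the sender's ticket, and all statements for that generation known to the sender. Before handling a message, the receiver does the following.

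1. It enters the sender's generation if that is higher.
2. It records any new statements for its own generation.
3. If it now knows more than $N-w$ of them, it forms a ticket and enters the next generation.

Hence, a process acting in generation $g$ knows at most $N-w=w+\sigma$ statements for $g$.

**Ballots.** A process is a *leader* while it is the least member of its estimated component and the estimate has at least $w$ members. Its quorum $W$ consists of the $w$ least members of the estimate.

Each generation runs a separate copy of the following variant of Paxos. A leader picks a ballot number $b$ that is unique to it and exceeds all those it has seen. It then makes three exchanges, each with all of $W$.

1. The members promise to accept no ballot below $b$, and return their accepted *log* of highest ballot. The leader takes the returned log of highest ballot, or the empty log if there is none. It appends one *entry*, which records $b$, $W$ and a *command*.
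2. The members accept the new log. It is *chosen* if all of them do.
3. After receiving all acceptances, the leader asks the members to *confirm* the log. It is *certified* if all of them do. After receiving all confirmations, the leader executes the command of the new entry.

A member refuses a request from another generation. In exchanges 1 and 2, it also refuses if it has promised a higher ballot, and it returns that number. A leader abandons its ballot when it is refused, or when its generation or estimate changes. It starts a new ballot whenever it has abandoned one or finished a command.

**Lemma 7.2.** *In each generation, the chosen logs with a given first entry form a chain under the prefix order. Call such a chain a* machine, *and call the quorum of its first entry its* home.

1. *There are at most two machines per generation.*
2. *If there are two, then every quorum has more than $\sigma$ members in one of their homes.*
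3. *A set with more than $\sigma$ members in the home of a machine meets the quorum of every entry of that machine.*

*Proof.* Statements travel with logs. So the creator of a log knows the statements of all quorums recorded in it, and the union of these quorums has at most $w+\sigma$ members. Each of them therefore omits at most $\sigma$ members of the home. This proves (3).

Let a log $L$ be chosen in ballot $b$ with quorum $W$. We claim that a ballot $c>b$ whose quorum meets $W$ can only create an extension of $L$. We use induction on $c$.

A common member accepted $L$ before promising $c$. So the leader of $c$ learns the statements of $W$, and the highest ballot $c'$ returned to it satisfies $b\le c'<c$. If $c'=b$, the claim holds. Otherwise, the leader also knows the statements of the quorum of $c'$. Since $2w>w+\sigma$, that quorum meets $W$, and the induction hypothesis applies.

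Two chosen logs with the same first entry have intersecting quorums, because $2(w-\sigma)>w$. So they are comparable. Chosen logs with different first entries are incomparable, so their quorums are disjoint. This proves (1).

It also shows that two homes together have at least $2(w-\sigma)=N-3\sigma$ members. Every quorum has at least $w-3\sigma>2\sigma$ members in their union, which proves (2). ∎

Entries will record the levels that their commands use on query and register letters. Let $\lambda(s)$ be the largest level recorded in a statement $s$ at any depth of nesting, or 0 if there is none. For a ticket $T$, define its *threshold* $\theta(T)=\min_{s\in T}\lambda(s)$, with $\theta(\emptyset)=0$.

**Lemma 7.3.** *Let $T$ and $T'$ be tickets for generation $g$.*

1. *Every chosen log of generation at most $g-2$ was created before $T$ was formed.*
2. *$T$ contains every certified log of generation at most $g-2$. All logs in $T$ are chosen and have generation at most $g-2$.*
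3. *$\theta(T)$ is at least every level in a certified log of generation at most $g-3$. It is at most the largest level in $T'$, taken as 0 if there is none.*

*Proof.* The claims are trivial for empty tickets. Otherwise, the $N-w+1$ authors of $T$ meet every quorum. A common member accepted or confirmed the log before writing its statement for $g-1$. Moreover, only chosen logs are confirmed. This gives (1) and (2).

Each statement in $T$ contains a ticket for $g-1$, so (2) gives the lower bound in (3). The upper bound holds because $2(N-w+1)>N$, so that $T$ and $T'$ share a statement. ∎

### 7.3. The Program of a Machine

The first entry of a log also records the leader's ticket $T$, the leader's input bit, and the statements of the home. A later entry also records the reports of the preceding command, if the appending leader itself executed that command. Otherwise, it records no reports. The leader computes the next command by replaying the program below on the log.

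There are three commands.

- $\mathrm{Read}(\ell)$ probes a channel at level $\ell$.
- $\mathrm{Write}(\ell,v)$ raises $R_v$ to $\ell$, waits $2^\ell$ ticks, and probes a channel at level $\ell+1$. Both levels are recorded.
- $\mathrm{Announce}(v)$ sends the letter for decision $v$. A process decides when it first hears such a letter.

A leader $p$ that appends a Read picks a *fresh* level $\ell\equiv2p\pmod{2N}$. This level exceeds all levels that $p$ has picked before, and all other levels recorded in the new log at any depth.

Machines take part in numbered *instances*. Instance $k$ uses bank $k\bmod4$. A participant has an input $x$, a *floor* $f$, and one of six *colors* from $\{\text{junior},\text{heir},\text{senior}\}\times\{0,1\}$. Each color owns two channels in each bank.

**Algorithm 1.** $\mathrm{Agree}(k,\mathit{color},x,f)$

```
1  c := the first channel of color in bank k mod 4
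2  loop
3     Read(ℓ) on c, at a fresh level ℓ
4     if there are at most N/2 reports then continue
5     r[0], r[1] := the largest reported levels of R_0, R_1
6     rival := ( r[1-x] > max(f, r[x]) )
7     if rival and c is the first channel then
8        c := the second channel of color; continue
9     v := if rival then 1-x else x
10    Write(ℓ, v) on c
11    if more than N/2 reports show R_v at level ℓ then return v
```

A machine of generation $g$ runs three stages.

1. It computes $y=\mathrm{Agree}(g,\mathit{color},x,f)$, with the parameters defined below.
2. It computes $z=\mathrm{Agree}(g+1,(\text{senior},y),y,\theta(T))$.
3. It repeats $\mathrm{Announce}(z)$.

Thus instance $g$ is shared by generations $g-1$ and $g$. We call its participants from generation $g-1$ *seniors*.

A machine of generation $g$ *covers* a machine of generation $g-1$ if their homes share more than $\sigma$ members. In that case, its first entry contains every certified log of the covered machine. Indeed, by Lemma 7.2(3), some member of the newer home confirmed that log before writing its statement for $g$.

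For stage 1, the machine collects the logs of covered machines from the statements of its home. Let $E$ be the set of inputs with which these logs have entered instance $g$. Let $\theta^-$ be the threshold of a ticket for $g-1$ inside $T$, selected by a fixed rule, or 0 if $g=1$.

- If $E=\emptyset$, then $x$ is the value of an Announce of highest generation in $T$. If there is none, $x$ is the recorded input bit. The floor is $\theta^-$, and the color is $(\text{junior},x)$.
- If $E=\{v\}$, then $x=v$. The floor is $\theta^-$, and the color is $(\text{junior},x)$.
- If $E=\{0,1\}$, then $(f,x)$ is the pair $(\ell,v)$ of the highest Write of instance $g$ in these logs, or $(\theta^-,0)$ if there is none. The color is $(\text{heir},x)$.

### 7.4. Correctness of One Instance

Fix an instance $k$. A *participant* is a machine that has a command of this instance in a chosen log. It is *active* if some certified log ends with such a command. Only active participants execute commands, obtain reports, or return values.

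Two active participants with the same color are *twins*. Twins have the same generation, so a machine has at most one twin. A *proposal* $(\ell,v)$ is a command $\mathrm{Write}(\ell,v)$ in a chosen log. We order proposals by the time at which their entries were created.

We begin with three observations.

**(O1) Other instances do not interfere.** Earlier instances on the same bank were run by generations at most $k-4$. By Lemma 7.3(3), the levels they executed are at most the threshold of every ticket for $k-1$. Each participant has such a ticket in its first entry. So, by the same lemma, every level of instance $k$ exceeds all these thresholds. In particular, the old levels are at most every floor.

Later instances on the bank are run by generations at least $k+3$. By Lemma 7.3(1), they start after all chosen logs of generations $k-1$ and $k$ have been created. They therefore affect no recorded report of instance $k$.

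**(O2) Levels are unique.** Read levels are even and pairwise distinct. Each $\mathrm{Write}(\ell,v)$ directly follows $\mathrm{Read}(\ell)$ in its chain. So different proposals have different levels, and probe levels increase along each machine.

**(O3) Only a twin can spoil a probe.** Consider a probe whose reports are recorded in a chosen log. Earlier probes of the same machine have lower levels. Later ones start after the reports have been recorded. Hence, the probe is clean unless a twin has already started a higher probe on the same channel.

**Lemma 7.4.** *Let $P$ be a set of active participants with the same input $x$, which contains the twins of its members. Suppose that every executed proposal $(\ell,1-x)$ from outside $P$ has $\ell$ at most every floor in $P$. Then no member of $P$ proposes $1-x$.*

*Proof.* Suppose that $Z\in P$ makes the first such proposal, at time $\tau$. Before $\tau$, the letter $R_{1-x}$ is not raised above any floor in $P$. By Lemma 7.1, no clean probe shows a rival to a member of $P$ before $\tau$.

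However, $Z$ saw a rival in its last probe on the first channel, and again on the second channel. Neither probe was clean. By (O3), $Z$ has a twin $Z'$ that probed the first channel above every probe of $Z$ there. Moreover, $Z'$ reached the second channel before $\tau$.

So $Z'$ saw a rival before $\tau$, in its last probe on the first channel. That probe lies above all probes of $Z$ on this channel, so it is clean by (O3). This is a contradiction. ∎

**Proposition 7.5.** *All values returned in an instance are equal, and each is the input of a participant.*

*Proof.* If all active participants have the same input, apply Lemma 7.4 to all of them. So assume that both inputs occur among them. Only agreement remains to be shown.

*Step 1: twins are heirs.* Suppose that two seniors are twins with input $v$. By Lemma 7.2(2), every machine of generation $k$ covers one of them. It thus has $E=\{v\}$ and input $v$, against our assumption.

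Suppose instead that two juniors are twins with input $x$. Both have $E\subseteq\{x\}$. By Lemma 7.2(2), every active senior is covered by one of them, so its input is $x$. This again contradicts the assumption.

*Step 2: twins propose only their input.* An heir covers both seniors. Its first entry therefore contains every senior proposal that is ever executed. The levels of these proposals are at most its floor, and they are below all its own levels. So Lemma 7.4 applies to a pair of twins.

*Step 3: a return by a machine without a twin fixes all higher proposals.* Let $X$ have no twin and return after $\mathrm{Write}(\ell,v)$. Call a proposal $(\ell',1-v)$ with $\ell'>\ell$ *bad*. Suppose that the first bad proposal is made by $Z$, with input $x$ and floor $f$. Until then, $R_{1-v}$ has been raised only to levels below $\ell$.

Assume first that $Z$ has no twin. Both the probe of $X$ at $\ell+1$ and the probe of $Z$ at $\ell'\ge\ell+2$ are clean. Their majorities intersect. So some process $q$ answered $\ell+1$ with $r_v=\ell$, and its answer to $\ell'$ was reported to $Z$. When $q$ answered $\ell+1$, it had seen no higher query in the bank. That answer therefore came first. Consequently, $Z$ computes
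$$r[v]\ge\ell>r[1-v].$$

- If $x=v$, then $Z$ sees no rival.
- If $x=1-v$, then $f$ is a threshold or the level of an earlier proposal of $1-v$. So $f<\ell$, and $Z$ sees a rival.

In both cases, $Z$ can only propose $v$, a contradiction.

Assume now that $Z$ has a twin. By Steps 1 and 2, $Z$ is an heir, $x=1-v$, and $X$ is a senior. The first entry of $Z$ contains the proposal $(\ell,v)$. Hence, $(f,x)$ is an earlier proposal with $f\ge\ell$. By (O2), we have $f>\ell$, so this earlier proposal is bad, a contradiction.

*Step 4: agreement.* Let $X$ and $Y$ return after Writes at levels $\ell<\ell'$. If $X$ has no twin, they agree by Step 3. Otherwise, all executed senior proposals lie below $\ell$, so $Y$ is the twin of $X$. Then they agree by Step 2. ∎

### 7.5. Proof of Theorem 4.3

*Validity.* Suppose that all processes have input $b$. By induction on $k$ and Proposition 7.5, all inputs and returned values of instance $k$ equal $b$.

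*Agreement.* Let $g$ be the least generation with a certified Announce, and let $v$ be its value. We show by induction that every instance $k\ge g+1$ returns only $v$. For $k=g+1$, this is Proposition 7.5.

Let $k\ge g+2$. The input of a senior was returned by instance $k-1$, so it is $v$. A machine of generation $k$ with $E\ne\emptyset$ therefore also has input $v$.

If $E=\emptyset$, then by Lemma 7.3(2) its ticket contains an Announce, and the highest one has a generation $g'$ with $g\le g'\le k-2$. Its value was returned by instance $g'+1$, so it is $v$. All inputs are thus $v$, and Proposition 7.5 completes the induction. Hence, only $v$ is ever announced.

*Termination.* Eventually, $p=\min G$ is the only leader, and it has a fixed quorum $W\subseteq G$. All other leaders and quorums account for finitely many messages and commands. Consider a time after which these have no further effect, and let $g$ be the highest generation entered so far.

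Only members of $W$ can enter generation $g+1$. Since $w<N-w+1$, no ticket for $g+2$ is formed. So the members of $W$ eventually stay in one common generation. Once the ballot numbers of $p$ exceed their earlier promises, all ballots of $p$ succeed. They extend one machine, and each entry records the reports of the preceding command.

Suppose that this machine never reaches Announce. Its levels then grow without bound, and eventually exceed all levels used by other leaders. By Lemma 7.1, all correct processes report in every sufficiently high probe, and they form a majority.

In each such $\mathrm{Write}(\ell,v)$, the wait of $2^\ell$ ticks ensures that all correct processes see $R_v$ at level $\ell$ before they answer. Line 8 is executed at most once per instance. So both calls of Agree return, a contradiction.

Thus $p$ executes an Announce, and every correct process decides. The algorithm uses $96+152+2=250$ letters. ∎

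## 8. Related Work

### 8.1. Communication without content

The closest work is on fully-defective networks, where only the arrival of a message carries information. Censor-Hillel, Cohen, Gelles and Sela [CCGS23] simulate arbitrary algorithms in 2-edge-connected networks with a leader. They also prove that two asynchronous parties cannot compute a non-constant function with irrevocable output. Later work studies how to elect that leader [FGGN24, CCC+25].

These papers assume addressed pulses that can be counted, and they have no crashes. Lemma 6.1 shows that unknown time bounds already remove the two-party impossibility, even when pulses merge. Theorem 4.1 is a different obstruction: it holds under partial synchrony and in complete networks of every size $N\ge3$.

### 8.2. Small message sets

Bounded headers on unreliable links between two parties are studied in [AAF+94, EM05]. Replaying a stock of delayed packets, the last step in our proof of Theorem 4.1, is a standard tool in that area [AAF+94]. Our addition is Lemma 5.3, which forces such a stock to exist for all senders at once.

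Mostéfaoui and Raynal [MR16] implement crash-tolerant registers with two control bits per message, by running an alternating-bit protocol on each addressed link. With send-to-all, the address has to be written into the message, and the alphabet then grows linearly with $N$. Theorem 4.3 removes the dependence on $N$ for consensus.

### 8.3. Techniques

We borrow several ideas. The ballots and the intersection argument in Step 3 come from Paxos [Lam98]. Keeping most correct processes connected in a sparse expander is due to Dwork, Peleg, Pippenger and Upfal [DPPU88]. Quorums that limit disagreement without preventing it appear in set agreement [BT10], and forking logs appear in [LM07]. The echo pairs form an unordered code in the sense of [Ver88]. The letters $R_0,R_1$ resemble the two max-registers of [EGSZ16].

To our knowledge, the bundles of Section 5, the window encoding of Lemma 6.1, and the safe sharing of channels in Section 7 are new.

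## 9. Conclusion

In the send-to-all model with unknown time bounds, heartbeats alone solve consensus exactly when no process may crash. A second message tolerates $N/88$ crashes, and 250 messages tolerate any minority.

Consequently, the one-predicate buffer encoding of [TKW23] cannot be applied directly to any crash-tolerant consensus algorithm in this model. A fixed number of such predicates per buffer is enough for some optimally resilient algorithm. Our algorithms lie outside the symmetric point-to-point class, so the cutoff theorems of [TKW23] do not apply to them.

We have not optimized the constants 88 and 250. In particular, we leave open whether two messages suffice for every $t<N/2$.
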